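# A short proof of the asymptotics of shape constrained kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke (2008) makes a kernel density estimator convex or log-concave by rearranging a derivative, and states that its asymptotic behavior is unchanged. In this paper the result is derived from one elementary inequality. The monotone case is settled by a separate short argument. The results hold under the original bandwidth conditions for twice continuously differentiable densities, suitably regular kernels, a compact interval, and interior points of non-zero curvature (non-zero slope in the monotone case). The original statements need three provisos: a boundary condition in the monotone and convex cases, curvature at the starting point of the integration, and a bias condition for the centering. Examples show that none of these can be omitted.

*Key words:* convexity, integrated quantile functions, kernel density estimation, log-concavity, monotone rearrangements

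## Introduction

Let $X_1,\dots,X_n$ be independent observations from a bounded density $f$ on $\mathbb R$. For a bounded integrable kernel $K$ with $\int K=1$ and a bandwidth $h$, put $K_h=K(\cdot/h)/h$ and

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad f_h(x)=E\hat f(x)=(K_h*f)(x).\tag{1}$$

If $f$ is known to be monotone, convex or log-concave on an interval $A$, this shape can be imposed on the estimator by rearranging $\hat f$, $\hat f'$ or $(\log\hat f)'$. The question is whether this changes the estimator by more than $o_P((nh)^{-1/2})$.

Smoothed rearrangements were introduced by Dette, Neumeyer and Pilz (2006) for monotone regression and were applied to derivatives by Birke and Dette (2007). Birke (2008) treats densities. Her proof is written out for the log-concave case, and the other two cases are referred to the regression literature. It linearizes the inverse of a smoothed distribution function, controls the derivative of that function uniformly, and estimates a series of Taylor remainders. Limit theory for unsmoothed monotone rearrangements is given by Chernozhukov, Fernández-Val and Galichon (2010), who use Hadamard differentiability, and by Anevski and Fougères (2019), who use localization. Dette, Kroll and Volgushev (2026) study flat targets.

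The aim here is to prove the convex and log-concave results without inverting or expanding the rearrangement. The change caused by the rearrangement is written as a minimum, and inserting one trial value bounds it by the area of a small triangle. The underlying variational formula for integrated quantiles is well known (Rockafellar and Uryasev, 2000; Ogryczak and Ruszczyński, 2002; Gushchin and Borzykh, 2017). That integrated quantiles have a quadratic remainder goes back to Vervaat (1972), and the closest earlier inequality is Corollary 2.1 of Wei and Zitikis (2023). The contribution of this paper is the use of this idea for the smoothed rearrangement, together with the treatment of the boundary.

Theorems 1–3 below correspond to Theorems 1–3 of Birke (2008). The smoothness assumptions on $f$ and the bandwidth conditions are not strengthened. Read literally, however, the original statements are false, and three corrections are made.

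1. The monotone and convex cases need a condition on $\hat f$ near the ends of $A$. It is weaker than the uniform consistency on which the original argument relies, and a boundary correction secures it. The log-concave case needs no such condition.
2. The curvature must be non-zero at the starting point $a$ of the integration, and not only at $x$. The original proof divides by it.
3. In the convex and log-concave limit laws, the centering $f_h(x)$ can be replaced by its leading terms exactly when this is allowed for $\hat f$ itself.

In addition, a misprinted sign in the curvature condition of Theorem 3 is corrected, and the regularity of the kernels, partly implicit in the original, is spelled out. The interval $A$ is compact, since the convex and concave rearrangements are defined only in that case, and $x$ is an interior point.

Section 1 contains the inequality. The three estimators are treated in section 2, where the main results in 2.2 and 2.3 do not depend on the proof in 2.1. Section 3 shows that the corrections are necessary.

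## 1 Rearrangements

After an affine change of variable, $A=[0,1]$. This interval may be the support of $f$ or only a part of it. Let $K_d$ be a probability density with mean zero and finite variance, and let $h_d$ be a second bandwidth. Let $U$, uniform on $A$, and $Z$, with density $K_d$, be independent of each other and of the data. The symbols $P^*$ and $E^*$ refer to $(U,Z)$ only.

For a bounded measurable function $q$ on $A$ put $Y=q(U)-h_dZ$. Its distribution function is

$$\phi_{h_d}(q)(t)=\frac1{h_d}\int_0^1\int_{-\infty}^tK_d\Big(\frac{q(v)-u}{h_d}\Big)\,du\,dv=P^*(Y\le t).\tag{2}$$

The smoothed increasing rearrangement of $q$ is the quantile function $Q(z)=\inf\{t:\phi_{h_d}(q)(t)\ge z\}$. For $g\in C^1(A)$ and $q=g'$, the convex rearrangement of $g$ started at $a$ is

$$\rho_{h_d}(g)(x,a)=g(a)+\int_a^xQ(z)\,dz.\tag{3}$$

The concave rearrangement is $\varrho_{h_d}(g)=-\rho_{h_d}(-g)$. This agrees with the definition in Birke (2008) up to a reflection of $K_d$, which affects nothing below. With $D_q(y)=\int_0^y(q(z)-Q(z))\,dz$, definition (3) reads

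$$\rho_{h_d}(g)(x,a)=g(x)-D_q(x)+D_q(a).\tag{4}$$

It is therefore enough to bound $D_q$ at two points.

**Lemma 1** *For every $y\in(0,1)$,*

$$D_q(y)=\min_{t\in\mathbb R}E^*\big[\operatorname{sgn}(y-U)\,(Y-t)\big]_+.\tag{5}$$

*If there are $t\in\mathbb R$, $c>0$ and $\varepsilon\ge0$ with*

$$\operatorname{sgn}(u-y)\,(q(u)-t)\ge c|u-y|-\varepsilon\qquad\text{for all }u\in A,\tag{6}$$

*then $0\le D_q(y)\le E^*(\varepsilon+h_d|Z|)^2/c$.*

**Proof.** Since $Q$ is increasing and $Q(U)$ has the law of $Y$,

$$\int_0^y(t-Q(z))\,dz\le\int_0^1(t-Q(z))_+\,dz=E^*(t-Y)_+,$$

with equality for $t=Q(y)$. Since $Z$ is centered and independent of $U$,

$$\int_0^y(q(z)-t)\,dz=E^*\big[(Y-t)\,I\{U\le y\}\big].$$

Adding the two lines gives (5), because $(Y-t)+(t-Y)_+=(Y-t)_+$.

Under (6), the bracket in (5) is at most $w-c|U-y|$, where $w=\varepsilon+h_d|Z|$. Its positive part has expectation at most $E^*w^2/c$, because $\int_{\mathbb R}(w-c|u-y|)_+\,du=w^2/c$. □

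## 2 Shape constrained estimators

Only textbook properties of $\hat f$ are needed. If $f$ is continuous at $x$, $h\to0$ and $nh\to\infty$, then Lindeberg's theorem gives (cf. Parzen, 1962)

$$\sqrt{nh}\,\big(\hat f(x)-f_h(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2(x)),\qquad s^2(x)=f(x)\int K^2.\tag{7}$$

Suppose that $K$ has order $p$, that is, $\int|v|^p|K(v)|\,dv<\infty$ and $\int v^jK(v)\,dv=0$ for $0<j<p$. If $f$ is $C^p$ near $x$, Taylor's formula gives, uniformly for $u$ near $x$,

$$f_h(u)=f(u)+h^pb^{(p)}(u)+o(h^p),\qquad b^{(p)}(u)=\frac{f^{(p)}(u)}{p!}\int(-v)^pK(v)\,dv.\tag{8}$$

The kernel $K$ is called *regular* if it is $C^2$ and $|v|^{j+1}K^{(j)}(v)\to0$ as $|v|\to\infty$ for $j=0,1,2$. The Gaussian kernel and all compactly supported $C^2$ kernels are regular. Put

$$\varepsilon_n=\Big(\frac{\log n}{nh^3}\Big)^{1/2}.$$

The next lemma is standard (cf. Silverman, 1978), and its proof is included for completeness.

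**Lemma 2** *Let $K$ be regular, $h\to0$ and $nh/\log n\to\infty$.*

*(a) If $f$ is $C^2$ in a neighborhood of a compact set $J$, then $f_h^{(j)}\to f^{(j)}$ uniformly on $J$ for $j=0,1,2$.*

*(b) $\sup_A|\hat f^{(j)}-f_h^{(j)}|=O_P(h^{1-j}\varepsilon_n)$ for $j=0,1$.*

**Proof.** (a) Write $f=f_1+f_2$, where $f_1$ is $C^2$ with compact support and $f_2$ is integrable and vanishes within some distance $\eta>0$ of $J$. Then $K_h*f_1^{(j)}\to f_1^{(j)}$ uniformly. On $J$,

$$|K_h^{(j)}*f_2|\le\|f_2\|_1\sup_{|w|\ge\eta}|K_h^{(j)}(w)|\to0.$$

(b) The value $\hat f^{(j)}(u)$ is an average of independent terms of size $O(h^{-j-1})$ and variance $O(h^{-2j-1})$. By Bernstein's inequality, for $M$ and $n$ large, it deviates from its mean by more than $Mh^{1-j}\varepsilon_n$ with probability at most $2n^{-5}$. Take a union bound over a grid of mesh $n^{-4}$. Between grid points, use that $\hat f^{(j)}-f_h^{(j)}$ has Lipschitz constant $O(h^{-3})=O(n^3)$. □

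A rearrangement depends on the function on all of $A$, so some global information is required. An estimator $\hat q$ of an increasing function $q$ is called *separated at $y$* if for every $\eta>0$ there is $\gamma>0$ such that, with probability tending to one,

$$\operatorname{sgn}(u-y)\,(\hat q(u)-q(y))\ge\gamma\qquad\text{for all }u\in A\text{ with }|u-y|\ge\eta.$$

This holds whenever $q$ is strictly increasing and $\sup_A|\hat q-q|\to0$ in probability. A localization condition of a similar kind is used by Anevski and Fougères (2019).

In Theorems 1 and 2, $\hat f$ may also be a boundary corrected estimator. This means any estimator ($C^1$ in Theorem 2) that agrees with (1) on each compact subset of $(0,1)$ for large $n$.

**Remark 1** Separation need not restrict $f$. Let $f\in C^2(A)$, let $K$ be regular with support in $[-1,1]$, and let $h\to0$ and $\varepsilon_n\to0$. The last condition follows from each of the bandwidth conditions (9) and (11) below. Keep $\hat f$ on $[h,1-h]$ and continue it by its tangents, which is a standard boundary correction. On $[h,1-h]$ one has $f_h^{(j)}=K_h*f^{(j)}$ for $j=0,1$. By uniform continuity and Lemma 2(b), the corrected estimator and its derivative are therefore uniformly consistent on $A$. If $f$ is $C^2$ in a neighborhood of $A$, Lemma 2 gives the same for any regular $K$ without a correction.

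### 2.1 Monotone density estimators

Let $\hat f_I$ be the smoothed increasing rearrangement of $\hat f$. As in Dette, Neumeyer and Pilz (2006), the argument passes through the distribution function (2). Here it is compared directly with that of a straight line.

**Theorem 1** *Let $f\in C^2(A)$ be strictly increasing on $A$, let $K$ have order 2, and let $K_d$ be bounded with support in $[-1,1]$. Let $x\in(0,1)$ with $f'(x)>0$, and let $\hat f$ be separated at $x$. If*

$$h\to0,\quad nh^5=O(1),\quad\frac{h_d}h\to0,\quad\frac{\log h^{-1}}{nhh_d^3}\to0,\tag{9}$$

*then $\hat f_I(x)=\hat f(x)+o_P((nh)^{-1/2})$ and*

$$\sqrt{nh}\,\big(\hat f_I(x)-f(x)-h^2b^{(2)}(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2(x)).$$

**Proof.** Put $r=(nh)^{-1/2}$ and $m=f'(x)$. By (9), $r=o(h_d)$, $h_d=o(h)$ and $h^2=O(r)$. Choose a small $\eta>0$ with $f'\ge m/2$ on $[x-\eta,x+\eta]\subset(0,1)$, and let

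$$e(u)=(\hat f-f)(u)-(\hat f-f)(x).$$

The mean of $e(u)$ is given by (8), and its variance is at most

$$\|f\|_\infty\,r^2\int\big(K(v+(u-x)/h)-K(v)\big)^2dv.$$

Hence $Ee(u)^2=O(r^2)$ uniformly for $|u-x|\le\eta$. Since translation is continuous in $L_2$, also $Ee(u)^2=o(r^2)$ uniformly for $|u-x|\le8h_d/m$.

Fix $\lambda\in\mathbb R$, and put $t=\hat f(x)+\lambda r$ and $\ell(u)=\hat f(x)+m(u-x)$. For large $n$,

$$\phi_{h_d}(\ell)(t)=P^*\big(U\le x+(\lambda r+h_dZ)/m\big)=x+\lambda r/m.$$

Furthermore $|\phi_{h_d}(\hat f)(t)-\phi_{h_d}(\ell)(t)|\le\int_0^1d(u)\,du$, where

$$d(u)=\big|P^*(\hat f(u)-h_dZ\le t)-P^*(\ell(u)-h_dZ\le t)\big|.$$

Once $|\lambda|r\le h_d$, one has $d(u)=0$ whenever $\hat f(u)-\hat f(x)$ and $m(u-x)$ are both $\ge2h_d$ or both $\le-2h_d$. There are three ranges.

- For $|u-x|\le8h_d/m$, one has $d(u)\le\|K_d\|_\infty h_d^{-1}(|e(u)|+O(h_d^2))$. This range contributes $o_P(r)$.
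- For $8h_d/m<|u-x|\le\eta$, one has $d(u)=0$ unless $|e(u)|>m|u-x|/4$. By Chebyshev's inequality $Ed(u)=O(r^2/(u-x)^2)$, so this range contributes $O_P(r^2/h_d)=o_P(r)$.
- For $|u-x|>\eta$, separation and the consistency of $\hat f(x)$ show that $d$ vanishes identically with probability tending to one.

Therefore

$$\phi_{h_d}(\hat f)\big(\hat f(x)+\lambda r\big)=x+\lambda r/m+o_P(r).\tag{10}$$

Applying (10) to $\lambda>0$ and to $-\lambda$ gives $P(|\hat f_I(x)-\hat f(x)|\le\lambda r)\to1$. The limit law follows from (7) and (8). □

### 2.2 Convex density estimators

The convex estimator is $\hat f_C(x,a)=\rho_{h_d}(\hat f)(x,a)$. The bandwidth conditions of Birke (2008) are, for some $\delta$,

$$h\to0,\quad h_d\to0,\quad nh^{5+\delta}=O(1),\quad\frac{h_d}{h^{1+\delta/4}}\to0,\quad\frac{(\log h^{-1})^{1/2}}{nh^3h_d^2}\to0.\tag{11}$$

**Theorem 2** *Let $f\in C^2(A)$ be strictly convex on $A$, and let $K$ be regular. Let $x,a\in(0,1)$ be points at which $f''>0$ and $\hat f'$ is separated. If $h$, $h_d$ and $\varepsilon_n$ tend to zero, then*

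$$\hat f_C(x,a)=\hat f(x)+O_P(\varepsilon_n^2+h_d^2).$$

*Under (11) this applies, and the remainder is $o_P((nh)^{-1/2})$.*

The following consequence of Lemma 1 gives both this theorem and the next.

**Lemma 3** *Let $q$ be $C^1$ near $y\in(0,1)$ with $q'(y)>0$, and let $\hat q$ be continuous on $A$ and separated at $y$. Suppose there are non-random functions $q_h$ such that, uniformly in a neighborhood of $y$,*

$$q_h\to q,\qquad q_h'\to q',\qquad\hat q-q_h=O_P(\varepsilon_n).$$

*Then $D_{\hat q}(y)=O_P(\varepsilon_n^2+h_d^2)$.*

**Proof.** Choose $\eta$ so that $[y-\eta,y+\eta]$ lies in this neighborhood and $q_h'\ge q'(y)/2$ there for small $h$. Let $\gamma$ be the corresponding separation constant, and put

$$t=q_h(y),\qquad c=\tfrac12\min\{q'(y),\gamma\},\qquad\varepsilon=\sup_{|u-y|\le\eta}|\hat q(u)-q_h(u)|.$$

For $|u-y|\le\eta$, inequality (6) holds for $\hat q$ by the mean value theorem. For all other $u\in A$, with probability tending to one, its left side is at least $\gamma/2\ge c|u-y|$, because $t\to q(y)$. Now apply Lemma 1. □

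**Proof of Theorem 2.** By Lemma 2, Lemma 3 applies at $x$ and at $a$ with $q=f'$, $q_h=f_h'$ and $\hat q=\hat f'$. The first assertion follows from (4).

Under (11), $h_d^2=o(h^{2+\delta/2})$, and so

$$\sqrt{nh}\,h_d^2=o\big(\sqrt{nh^{5+\delta}}\big)\to0.$$

For large $n$ also $nh^{5+\delta/2}\ge nh^3h_d^2\to\infty$. Comparison with $nh^{5+\delta}=O(1)$ shows that $\delta>0$ and $\log n=O(\log h^{-1})$. Hence

$$\sqrt{nh}\,\varepsilon_n^2=\frac{\log n}{\sqrt{nh^5}}=o\big(h^{\delta/4}\log h^{-1}\big)\to0.\qquad\square$$

**Corollary 1** *Under the assumptions of Theorem 2 and (11),*

$$\sqrt{nh}\,\big(\hat f_C(x,a)-f_h(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2(x)).$$

*Whenever $b^{(p)}(x)$ is defined, $f_h(x)$ can be replaced by $f(x)+h^pb^{(p)}(x)$ if and only if*

$$\sqrt{nh}\,\big(f_h(x)-f(x)-h^pb^{(p)}(x)\big)\to0.\tag{12}$$

This is immediate from (7) and Slutsky's theorem. Condition (12) concerns only the unconstrained estimator. By (8), it holds if $K$ has order $p$, $f$ is $C^p$ near $x$ and $nh^{2p+1}=O(1)$.

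**Remark 2** The derivative $\hat f'$ is compared with its mean $f_h'$, so no rate for its bias is needed. This is why two derivatives of $f$ suffice. The remainder is $o_P((nh)^{-1/2})$ as soon as $h\to0$, $nh^5/\log^2n\to\infty$ and $nhh_d^4\to0$. In particular, no lower bound on $h_d$ is required.

### 2.3 Log-concave density estimators

For a strictly positive kernel, the log-concave estimator is

$$\hat f_{lc}(x,a)=\exp\big(\varrho_{h_d}(\log\hat f)(x,a)\big).$$

Here $\hat f$ is the uncorrected estimator (1), and $f$ may jump to zero at the ends of $A$. Such jumps destroy the uniform consistency of $\hat f'$. But they move $\hat f'$ in the direction that agrees with log-concavity, and (6) is a one-sided condition.

**Theorem 3** *Let $f$ be a log-concave density which is positive and $C^2$ on $A$. Let $K$ be regular, strictly positive and symmetric. Let $x,a\in(0,1)$ be points at which $f''f-f'^2<0$. If $h$, $h_d$ and $\varepsilon_n$ tend to zero, then*

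$$\hat f_{lc}(x,a)=\hat f(x)+O_P(\varepsilon_n^2+h_d^2).$$

*Under (11) the remainder is $o_P((nh)^{-1/2})$, and*

$$\sqrt{nh}\,\big(\hat f_{lc}(x,a)-f_h(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2(x)).$$

*Whenever $b^{(p)}(x)$ is defined, $f_h(x)$ can be replaced by $f(x)+h^pb^{(p)}(x)$ if and only if (12) holds.*

**Proof.** Put $q=-f'/f$, $q_h=-f_h'/f_h$ and $\hat q=-\hat f'/\hat f$. By (4),

$$\hat f_{lc}(x,a)=\hat f(x)\exp\big(D_{\hat q}(x)-D_{\hat q}(a)\big).$$

It suffices to show that Lemma 3 applies at $y\in\{x,a\}$, since the remaining assertions then follow as in section 2.2. By assumption $q'(y)>0$. The three local conditions follow from Lemma 2 and $f(y)>0$. Only separation is left to check.

Let $\eta>0$ with $y+\eta\le1$, and put $z=y+\eta/2$ and $t=q(z)$. Then $t>q(y)$. The density $f$ is bounded and unimodal, so

$$\mu(dv)=df(v)+tf(v)\,dv=e^{-tv}\,d\big(e^{tv}f(v)\big)$$

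is a finite signed measure. The function $e^{tv}f(v)$ is log-concave and stationary at $z$, so $\mu\le0$ on $[z,\infty)$. Since $K>0$, it follows that for $u\ge y+\eta$

$$f_h'(u)+tf_h(u)=\int K_h(u-v)\,\mu(dv)\le\|\mu\|\sup_{|w|\ge\eta/2}K_h(w)\to0.$$

By the symmetry of $K$,

$$\inf_Af_h\ge\min_Af\cdot\int_0^{1/(2h)}K\ \longrightarrow\ \tfrac12\min_Af>0.$$

By Lemma 2(b), both bounds hold for $\hat f$ up to $o_P(1)$. Therefore

$$\hat q=t-\frac{\hat f'+t\hat f}{\hat f}\ge t-o_P(1)\qquad\text{uniformly on }[y+\eta,1].$$

The bound on $[0,y-\eta]$ follows by reflecting the data about $1/2$. □

**Remark 3** Birke (2008) also chooses $a$ from the data or averages over it. Suppose that $\sup_A|\hat q-q_h|=O_P(\varepsilon_n)$ and that $q_h'$ is bounded below on $A$ by a fixed positive constant. Then Lemma 1 with $t=q_h(y)$ bounds $D_{\hat q}(y)$ uniformly in $y$. The expansions in Theorems 2 and 3 then hold uniformly in $a$, and so cover these versions. By Lemma 2, this is the case if $q'>0$ on $A$ and $f$ is $C^2$ in a neighborhood of $A$.

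It is also the case in Theorem 3 if $A$ is the support of $f$, $q'\ge c>0$ on $A$ and $K$ is the standard Gaussian kernel. Indeed, with $c_h=c/(1+ch^2)$, completing the square shows that $e^{c_hu^2/2}K_h(u-v)f(v)$ is log-concave in $(u,v)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $q_h'\ge c_h$. The bound on $\hat q-q_h$ follows from Lemma 2(b), because $f_h$ is bounded below on $A$ and $f_h'=O(1/h)$.

## 3 Examples

In this section $K_d$ is bounded with support in $[-1,1]$. Unless stated otherwise, $h=n^{-1/7}$ and $h_d=n^{-1/4}$. Then (11) holds with $\delta=2$, and $\varepsilon_n=o(h_d)$, $h_d=o(h)$ and $\sqrt{nh}=h^{-3}$.

**Example 1 (Separation cannot be omitted).** Let $f(u)=3u^2I_{[0,1]}(u)$. Let $K$ be regular, symmetric, positive on $(-1,1)$ and zero elsewhere, and let $\hat f$ be uncorrected. Then

- $f_h'(u)=6u$ on $[h,1-h]$;
- $f_h'\le12h$ on $[0,h]$;
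- $f_h'\to-\infty$ uniformly on $[1-h/2,1]$, because of the jump of $f$ at 1.

Fix $0<a<x<1$. With probability tending to one, $\sup_A|\hat f'-f_h'|+h_d\le h/2$. On this event, for large $n$ and every $z\in[a,x]$,

$$\hat f'(U)-h_dZ\le6z-5h/2\qquad\text{whenever }U\in[0,z-h/2]\cup[1-h/2,1].$$

This set has measure $z$, so $Q(z)\le6z-5h/2\le\hat f'(z)-2h$. Hence

$$\hat f_C(x,a)-\hat f(x)\le-2h(x-a),$$

which is of larger order than $(nh)^{-1/2}$.

For Theorem 1, take the same $f$ and $K$ with $h=n^{-1/5}$ and $h_d=n^{-1/4}$, so that (9) holds. Let $x\in(0,1)$ with $f(x)>3/2$, and choose $\theta\in(0,1)$ with $3\int_{-\theta}^1K<f(x)$. Then $f_h\le3\int_{-\theta}^1K$ on $[1-\theta h,1]$, and $f_h\le f(x-\theta h)+3h^2$ on $[0,x-\theta h]$. These two intervals have total length $x$, so

$$\hat f_I(x)\le f(x)-6x\theta h+o_P(h).$$

Since $\sqrt{nh}\,h\to\infty$, the limit law fails.

**Example 2 (Curvature at $a$ cannot be omitted).** Let $K$ be Gaussian, $a=1/2$ and $x\in(0,1)\setminus\{a\}$. For Theorem 2 take $f\propto\exp((u-a)^4)$ on $[-1,2]$. For Theorem 3 take $f\propto\exp(-(u-a)^4)$ on $[0,1]$. In both cases all other assumptions hold, and $D_{\hat q}(x)=o_P((nh)^{-1/2})$.

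Uniformly for $|u-a|\le h$, one has $f_h'(u)=O(h^3)$ and hence $\hat q(u)=o_P(h_d)$. Restricting the expectation in (5) to $|U-a|\le h$ gives

$$D_{\hat q}(a)\ge hh_d\Big(\min_{w\in\mathbb R}E^*|Z-w|-o_P(1)\Big).$$

The minimum is positive and $\sqrt{nh}\,hh_d=n^{1/28}$. By (4), each estimator therefore differs from $\hat f(x)$ by a quantity of larger order than $(nh)^{-1/2}$.

**Example 3 (Condition (12) does not follow from (11)).** Let $K$ be Gaussian and $p=2$. On $[-1,2]$ take

$$f\propto\exp\big(\pm((u-x)^2+|u-x|^{5/2})\big),$$

with the plus sign for Theorem 2 and the minus sign for Theorem 3. All assumptions of the respective theorem hold, but

$$f_h(x)-f(x)-h^2b^{(2)}(x)=\pm f(x)\,h^{5/2}\int|v|^{5/2}K(v)\,dv+O(h^4).$$

After multiplication by $\sqrt{nh}=h^{-3}$ this diverges.
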